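# Saturation and boundary effects in multiscale Matérn interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case error reduction per level of multiscale interpolation with the Matérn kernel of Sobolev order $\theta>d/2$ on a bounded Lipschitz domain in dimension $d\ge2$. The sites are quasi-uniform, the first level is sufficiently fine, the fill-distances shrink by a factor $\mu$, and each lengthscale is $\eta\ge1$ times the fill-distance. For targets in $H^\sigma$, $\theta\le\sigma<\min\{\theta+\frac12,2\theta-\frac d2\}$, the asymptotic reduction factor in $L^2$ has the exact order
$$\mu^\sigma+\mu^{1/2}\eta^{-\theta}+\eta^{-2\theta}.$$
The previous upper bound has the order $\mu^\theta+\eta^{-\theta}$. The middle term is caused by the boundary. Where it dominates, we construct nested hierarchies that attain it. The last term belongs to the approximation space itself: if $\mu^\sigma\eta^{2\theta}$ is small and the first level resolves the target, then no choice of coefficients gives a relative error below $(c\eta^{-2\theta})^L$ on $L$ levels. In this regime, the relative error times the product of the condition numbers of the levels is at least $c^L$.

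## 1. Introduction

Interpolation by radial basis functions is governed by a trade-off between accuracy and conditioning [14]. A kernel whose lengthscale is proportional to the fill-distance gives well-conditioned matrices, but the error stagnates. The multiscale method of Floater and Iske [4] restores convergence by interpolating residuals on finer and finer sets with narrower and narrower kernels. It was analyzed on spheres in [7] and on bounded domains in [19]. Avesani, Kempf, Multerer and Wendland [2] made it practical for the globally supported Matérn kernels, by bounding the condition numbers of the levels and compressing the matrices in samplet coordinates.

Their error analysis starts from the estimate
$$\|f-s_L\|_{L^2(\Omega)}\le C\,(C_1\mu^\theta+C_1\eta^{-\theta})^L\,\|f\|_{H^\theta(\Omega)},\tag{1.1}$$
see [2, Theorem 2.1]. Here $s_L$ is the approximation after $L$ levels, $\mu$ is the refinement ratio, and $\eta$ is the ratio of lengthscale to fill-distance. Estimates of this form also underlie the recent parallel and greedy variants [8, 1]. The parameter $\eta$ is expensive: the condition numbers grow like $\eta^{2\theta}$, and the experiments in [2] show the effect on the iteration counts. One would therefore like to know how large $\eta$ has to be, and whether a better algorithm in the same space could do with less.

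Much is known about a single level. Saturation under stationary scaling is classical on lattices, see [9, 12]. Closest to our work, Sanz-Alonso [16, Theorem 3.2] showed that the worst-case error of Matérn interpolation at quasi-uniform sites on the torus is of order $(h/H)^\sigma+\eta^{-2\theta}$, for targets of smoothness $d/2<\sigma\le2\theta$ and lengthscale $H\ge h$. For a fixed kernel, superconvergence and its converse are treated in [15, 6, 20]. Johnson [5] showed that a strip without sites along the boundary limits the $L^2$-order of surface splines to half an order above the native one. Single-level lower bounds cannot simply be multiplied, however. The residual of one level need not be a bad target for the next, and a coarse correction might be chosen so that finer levels can cancel its error.

In this article, we obtain matching bounds for arbitrarily many levels. We consider Matérn kernels, bounded Lipschitz domains with $d\ge2$, and quasi-uniform hierarchies whose first level is sufficiently fine. For $\theta\le\sigma<\min\{\theta+\frac12,2\theta-\frac d2\}$, the factor in (1.1) can be replaced on $H^\sigma(\Omega)$ by a constant multiple of
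$$\varrho(\mu,\eta):=\mu^\sigma+\mu^{1/2}\eta^{-\theta}+\eta^{-2\theta},\tag{1.2}$$
and by nothing of smaller order. If $\mu^\sigma\eta^{2\theta}$ is small, the last term gives a lower bound for every such hierarchy, every target resolved by the first level, and every element of the multiscale space. It thus applies to least squares fits and to the samplet compressed solutions of [2] as well. Like $C_1$ in (1.1), our constants are not explicit, so the results are informative for small $\mu$.

Both lower bounds come from a cone of functions that the residuals cannot leave. The tools draw on earlier ideas: inverse estimates by diagonal dominance and frequency splitting [10], the duality argument of [15], Johnson's empty strip [5], and Savaré's translation method for Lipschitz domains [13], which was carried over to nonlocal operators in [3].

Section 2 fixes the setting. Section 3 proves the lower bound for the multiscale spaces. Section 4 studies norm-minimal extensions, which Section 5 uses to improve (1.1). Section 6 constructs the extremal hierarchies, and Section 7 closes with open questions.

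The letters $c,C$ denote positive constants that may depend on $\Omega$, $\theta$, $\sigma$ and the quasi-uniformity constant. They never depend on $\mu$, $\eta$, the level, the lengthscales or the functions involved. The same applies to the constants implied by $\sim$ and $O(\cdot)$.

## 2. Multiscale interpolation and scaled norms

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We fix
$$\theta>d/2,\qquad \nu:=\theta-d/2,\qquad \theta\le\sigma<2\theta-d/2,\qquad m:=\lfloor2\theta\rfloor+1.$$
With $\hat v(\omega)=\int v(x)e^{-i\omega\cdot x}\,dx$, the Matérn kernel is given by $\hat\Phi(\omega)=(1+|\omega|^2)^{-\theta}$. It is a positive multiple of $|x|^\nu K_\nu(|x|)$, decays exponentially and has integral one. We put $\Phi_\delta:=\delta^{-d}\Phi(\cdot/\delta)$. A finite set $X\subset\overline\Omega$ has the fill-distance $h_{X,\Omega}:=\sup_{y\in\Omega}\operatorname{dist}(y,X)$ and the separation radius $q_X:=\frac12\min_{x\ne x'}|x-x'|$.

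Let $0<\mu<1\le\eta$ and $c_{\rm qu}\ge1$. A hierarchy $X_1,X_2,\ldots\subset\overline\Omega$ with fill-distances $h_\ell$ is *admissible* if
$$h_\ell\le c_{\rm qu}\,q_{X_\ell},\qquad h_{\ell+1}\le\mu h_\ell,\qquad h_1\le\min\{\mu,\delta_*/\eta\}.$$
Here $\delta_*\in(0,1]$ is a sufficiently small constant depending only on $\Omega$ and $\theta$. With $\delta_\ell:=\eta h_\ell$, we set
$$\mathcal S_\ell:=\operatorname{span}\{\Phi_{\delta_\ell}(\cdot-x):x\in X_\ell\},\qquad \mathbf K_{\ell,\ell}:=[\Phi_{\delta_\ell}(x-x')]_{x,x'\in X_\ell}.$$
The multiscale method starts from $e_0=f$, takes the interpolant $w_\ell\in\mathcal S_\ell$ of $e_{\ell-1}$ on $X_\ell$, and puts $e_\ell=e_{\ell-1}-w_\ell$. Its output is $s_L=w_1+\dots+w_L$.

Functions are real-valued unless indicated otherwise. We write $\|\cdot\|_A$ for the $L^2$-norm over $A$, with surface measure if $A=\partial\Omega$. For $s\ge0$ and $0<t\le1$, let
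$$\|v\|_{s,t}^2:=(2\pi)^{-d}\int(1+t^2|\omega|^2)^s|\hat v|^2\,d\omega,\qquad \|u\|_{s,t,D}:=\|u\|_D+t^s\|u\|_{H^s(D)}.$$
The space $H^s=H^s(\mathbb R^d)$ carries the norm $\|\cdot\|_{s,1}$, and $H^s(D)$ carries the quotient norm. The native space norm of $\Phi_\delta$ is $\|\cdot\|_{\theta,\delta}$. The Fourier projection $P_t$ onto $\{|\omega|\le1/t\}$ satisfies
$$\|v-P_tv\|_{s,t}+t^m|P_tv|_{H^m}\le Ct^s\|v\|_{H^s},\qquad 0\le s\le m.\tag{2.1}$$

We also need subdomains close to $\Omega$. Cover $\partial\Omega$ by balls $B(p_j,r_0)$ with $p_j\in\partial\Omega$, $1\le j\le J$, such that $\Omega$ agrees in $B(p_j,4r_0)$ with a Lipschitz epigraph in a unit direction $\xi_j$. This epigraph is mapped into itself by the translations in an open cone $\mathcal C_j\ni\xi_j$. The inner unit normal $n$ satisfies $\xi_j\cdot n\ge c$ almost everywhere on this part of $\partial\Omega$.

Put $\Gamma_r:=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial\Omega)\le r\}$. An *erosion of depth* $s\in[0,\delta_*]$ is a set
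$$D=\{x:x+S\subset\Omega\},$$
where $S$ is a closed segment of length $s$ containing $0$. Then $\Omega\setminus\Gamma_s\subset D\subset\Omega$. In $B(p_j,3r_0)$, the set $D$ is the epigraph of a maximum of translates of the original function, so the Lipschitz constant and the cone are unchanged. The following standard facts therefore hold uniformly over all erosions $D$, including $\Omega$, for $0<r,t\le1$ and $0\le s\le s'\le m$.

- **(a)** For $x\in\overline D$, the set $D\cap B(x,r)$ contains a ball of radius $3\kappa r$, where $\kappa\in(0,\frac13]$ is fixed.
- **(b)** Stein's extension operator [17, Chapter VI, Theorem 5] satisfies $\|E_Du\|_{s,t}\le C\|u\|_{s,t,D}$. Fractional orders follow by interpolation.
- **(c)** $\|u\|_{s,t,\Omega}\le C\|u\|_{s',t,\Omega}$ and $\|u\|_{m,t,\Omega}\le C(\|u\|_\Omega+t^m|u|_{H^m(\Omega)})$.
- **(d)** $t^{1/2}\|u\|_{\partial\Omega}\le C\|u\|_{1,t,\Omega}$, and $\|v\|_{\Gamma_r}\le C(r/t)^{1/2}\|v\|_{1,t}$ if $r\le t$.

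The next result is the zeros lemma of [11]. We recall the argument because its constant has to be uniform in $D$.

**Lemma 2.1.** *Let $D$ be an erosion, $0<t\le\delta\le\delta_*$ and $g\in H^\theta$. If every point of $D$ lies within distance $t$ of a zero of $g$, then*
$$\|g\|_{\theta,t,D}\le C(t/\delta)^\theta\|g\|_{\theta,\delta},$$
*where $C$ depends only on $\Omega$ and $\theta$.*

*Proof.* Since $\|g\|_{H^\theta}\le\delta^{-\theta}\|g\|_{\theta,\delta}$, it suffices to show $\|g\|_D\le Ct^\theta\|g\|_{H^\theta}$. Cover $D$, with bounded overlap, by balls $B$ of radius $At$ centered in $D$. If $A$ is a large constant and $\delta_*\le1/A$, then (a) and Markov's inequality show that the zeros of $g$ in $B$ form a norming set for the polynomials of degree less than $m$ on $B$, with a uniform constant. Put $g_0=P_tg$ and $g_1=g-g_0$. As $g_0=-g_1$ at the zeros, the Bramble–Hilbert lemma gives
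$$\|g_0\|_B\le C\big(t^m|g_0|_{H^m(B)}+t^{d/2}\|g_1\|_{L^\infty(B)}\big).$$
Now square, sum over $B$, and use the scaled Sobolev inequality $t^d\sum_B\|g_1\|_{L^\infty(B)}^2\le C\|g_1\|_{\theta,t}^2$ together with (2.1). ∎

## 3. Lower bound for the multiscale approximation spaces

We first look at one level. Let $X\subset\overline\Omega$ have fill-distance $h\le c_{\rm qu}q_X$, and let $\delta=\eta h\le\delta_*$. For arbitrary $u\in H^\sigma(\Omega)$ and $\mathbf c=(c_x)_{x\in X}$, put
$$w:=\sum_{x\in X}c_x\Phi_\delta(\cdot-x),\qquad \Delta:=\|u-w\|_\Omega+h^\sigma\|u\|_{H^\sigma(\Omega)}.$$
Each coefficient leaves a singularity in $w$ that a smooth $u$ cannot match. Test functions with vanishing moments detect it from inside $\Omega$, even if the site lies on the boundary.

**Lemma 3.1.** *We have $\eta^{-2\theta}h^{-d/2}|\mathbf c|\le C\Delta$.*

*Proof.* Let $\mathcal D:=\partial_1+i\partial_2$ and $\zeta(y):=y_1+iy_2$. From $\mathcal D\zeta=0$, $\mathcal D[g(|y|)]=\zeta(y)g'(|y|)/|y|$ and $(t^sK_s)'=-t^sK_{s-1}$, we get
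$$\mathcal D^m\Phi_\delta(y)=(-1)^m\delta^{-2\theta}\zeta(y)^m|y|^{2\nu-2m}\,k(|y|/\delta),\qquad y\ne0.\tag{3.1}$$
Here $k(t)$ is a positive multiple of $t^{m-\nu}K_{m-\nu}(t)$, so it is positive, decreasing and bounded.

Let $r=\epsilon h$ with a constant $\epsilon\le1/c_{\rm qu}$ to be chosen. By (a), there is for each $x\in X$ a ball $B_x=B(y_x,\kappa r)\subset\Omega\cap B(x,r)$ on which $|\zeta(y-x)|\ge|y_1-x_1|\ge\kappa r$. These balls are disjoint. Fix a nonzero $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$, and define the complex test functions and functionals
$$\psi_x(y):=\chi\Big(\frac{y-y_x}{\kappa r}\Big)\Big(\frac{\overline{\zeta(y-x)}}{r}\Big)^m,\qquad F_x(g):=\int g\,\mathcal D^m\psi_x\,dy.$$
The vector $F(g)=(F_x(g))_x$ satisfies
$$|F(g)|\le Cr^{d/2-m}\|g\|_\Omega,\qquad |F(g)|\le Cr^{d/2}|g|_{H^m(\Omega)}.\tag{3.2}$$

We have $F(w)=\mathbf A\mathbf c$ with $A_{xx'}=F_x(\Phi_\delta(\cdot-x'))$. Integrate by parts and insert (3.1). For $x'=x$, the integrand is nonnegative. For $x'\ne x$, we have $|y-x'|\ge|x-x'|/2$ on $B_x$. Hence, with constants independent of $\epsilon$,
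$$A_{xx}\ge c\,\delta^{-2\theta}r^{d+2\nu-m},\qquad |A_{xx'}|\le C\delta^{-2\theta}r^d|x-x'|^{2\nu-m}.$$
Since $m-2\nu>d$, all off-diagonal row and column sums are at most $C\delta^{-2\theta}r^dq_X^{2\nu-m}$. Fix $\epsilon$ so small that this is at most half of the lower bound for $A_{xx}$. The Schur test then gives $|F(w)|\ge c\,\eta^{-2\theta}h^{-m}|\mathbf c|$.

Finally, let $U=E_\Omega u$ and write $w=(w-U)+(U-P_hU)+P_hU$. Apply the first bound in (3.2) to the first two terms and the second bound to the last. By (2.1), this yields $|F(w)|\le Ch^{d/2-m}\Delta$. ∎

It follows that the residual $u-w$ can be neither very small nor very rough.

**Lemma 3.2.** *There is a constant $C_0\ge1$ such that*
$$\eta^{-2\theta}\|u\|_\Omega+h^\sigma\|u-w\|_{H^\sigma(\Omega)}\le C_0\Delta.$$

*Proof.* A cube of side $\delta$ contains at most $C\eta^d$ sites, so the decay of $\Phi$ gives
$$\sum_{x\in X}\Phi_\delta(y-x)\le Ch^{-d},\qquad y\in\mathbb R^d.\tag{3.3}$$
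By the Cauchy–Schwarz inequality and $\int\Phi_\delta=1$, we get $\|w\|_\Omega\le Ch^{-d/2}|\mathbf c|\le C\eta^{2\theta}\Delta$. This bounds the first term.

For the second, let $\pi(\omega):=\sum_xc_xe^{-i\omega\cdot x}$. Then
$$\int_{|\omega|\le R}|\pi|^2\,d\omega\le CR^d|\mathbf c|^2,\qquad R\ge1/h.$$
To see this, apply Plancherel's theorem to $\sum_xc_xb(\cdot-x)$, where $b$ is the indicator function of $B(0,1/(c_{\rm qu}R))$ normalized to integral one. The supports are disjoint, and $\hat b\ge\cos1$ on $\{|\omega|\le R\}$.

As $|\hat w|\le(\delta|\omega|)^{-2\theta}|\pi|$ and $m>2\theta$, a dyadic decomposition yields
$$\|w-P_hw\|_{\sigma,h}^2+h^{2m}|P_hw|_{H^m}^2\le C\eta^{-4\theta}h^{-d}|\mathbf c|^2\sum_{j\ge0}2^{j(2\sigma+d-4\theta)}\le C\Delta^2.$$
By (2.1), the same bound $C\Delta^2$ holds with $V:=E_\Omega u-w$ in place of $w$. In particular, $\|P_hV\|_\Omega\le\|V\|_\Omega+C\Delta\le C\Delta$. Now (c) gives $\|P_hV\|_{\sigma,h,\Omega}\le C\Delta$, and adding $V-P_hV$ proves the claim. ∎

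These two estimates reproduce themselves from level to level, whatever the coefficients are.

**Theorem 3.3.** *Let $c_0:=1/(2C_0)$. Consider an admissible hierarchy and $f\in H^\sigma(\Omega)$ with*
$$\mu^\sigma\le c_0^2\,\eta^{-2\theta},\qquad h_1^\sigma\|f\|_{H^\sigma(\Omega)}\le c_0\,\eta^{-2\theta}\|f\|_\Omega.\tag{3.4}$$
*Then, for every $L$ and every $s\in\mathcal S_1+\dots+\mathcal S_L$,*
$$\|f-s\|_\Omega\ge(c_0\,\eta^{-2\theta})^L\,\|f\|_\Omega.$$

*Proof.* Write $s=v_1+\dots+v_L$ with $v_\ell\in\mathcal S_\ell$, and put $u_\ell:=f-v_1-\dots-v_\ell$. Suppose that
$$h_\ell^\sigma\|u_{\ell-1}\|_{H^\sigma(\Omega)}\le c_0\eta^{-2\theta}\|u_{\ell-1}\|_\Omega,\tag{3.5}$$
which is true for $\ell=1$. Apply Lemma 3.2 with $u=u_{\ell-1}$ and $w=v_\ell$. Its first term gives
$$\|u_\ell\|_\Omega\ge2c_0\eta^{-2\theta}\|u_{\ell-1}\|_\Omega-h_\ell^\sigma\|u_{\ell-1}\|_{H^\sigma(\Omega)}\ge c_0\eta^{-2\theta}\|u_{\ell-1}\|_\Omega.$$
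Together with (3.5), this shows $\Delta\le2\|u_\ell\|_\Omega$. The second term therefore gives
$$h_{\ell+1}^\sigma\|u_\ell\|_{H^\sigma(\Omega)}\le\mu^\sigma c_0^{-1}\|u_\ell\|_\Omega\le c_0\eta^{-2\theta}\|u_\ell\|_\Omega.$$
This is (3.5) for $\ell+1$, and the theorem follows by induction. ∎

Every $f\ne0$ in $H^\sigma(\Omega)$ meets the second condition in (3.4) once $h_1$ is small. Some such condition is necessary, since $f$ could belong to $\mathcal S_1$.

The theorem can be read as a multiscale trade-off principle. Two-sided bounds for the condition numbers of rescaled kernel matrices are also given in [1, Section 4.5].

**Corollary 3.4.** *Every admissible hierarchy satisfies $\operatorname{cond}_2(\mathbf K_{\ell,\ell})\sim\eta^{2\theta}$. Hence, under (3.4), every $s\in\mathcal S_1+\dots+\mathcal S_L$ satisfies*
$$\|f-s\|_\Omega\prod_{\ell=1}^L\operatorname{cond}_2(\mathbf K_{\ell,\ell})\ge c^L\|f\|_\Omega.$$

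*Proof.* We omit the level index. The upper bound on the condition number follows from (3.3) and the standard estimate $\lambda_{\min}(\mathbf K)\ge c\eta^{-2\theta}h^{-d}$, see [2, Theorem 3.1] and [18, Theorem 12.3].

For the lower bound, we may assume that $\eta$ is large. By (a), at least $c\eta^d$ sites lie within $2\delta$ of each site. Thus all row sums, and hence $\lambda_{\max}(\mathbf K)$, are at least $ch^{-d}$. Let $w$ be the Lagrange function of a site $x$. By (a), every point of $\Omega$ is within $Ch$ of $X\setminus\{x\}$, where $w$ vanishes. The Sobolev inequality, (b) and Lemma 2.1 give
$$1=w(x)\le Ch^{-d/2}\eta^{-\theta}\|w\|_{\theta,\delta}.$$
Since $\|w\|_{\theta,\delta}^2=(\mathbf K^{-1})_{xx}\le1/\lambda_{\min}(\mathbf K)$, we obtain $\lambda_{\min}(\mathbf K)\le C\eta^{-2\theta}h^{-d}$. ∎

## 4. Regularity of norm-minimal extensions

Fix $\delta\le\delta_*$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to the native space norm $\|\cdot\|_{\theta,\delta}$. For $A\subset\mathbb R^d$, let $I_A$ be the orthogonal projection onto the closed span of the functions $\Phi_\delta(\cdot-x)$, $x\in A$. Then
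$$I_Au=u\ \text{ on }\overline A,\qquad \langle I_Au,g\rangle=0\ \text{ whenever }g|_A=0.\tag{4.1}$$
For a finite set, $I_Au$ is the interpolant. For an open set, it is the norm-minimal extension of $u|_A$. In this section, $D$ is an erosion of depth at most $\delta$, and all constants depend only on $\Omega$ and $\theta$.

For a fixed smooth function $\phi$ that is constant outside a compact set, we have, with $C$ depending also on $\phi$,
$$\|\phi v\|\le C\|v\|,\qquad |\langle\phi v,g\rangle-\langle v,\phi g\rangle|\le C\delta\,\|v\|\,\|g\|_{\theta-1,\delta}.\tag{4.2}$$
Indeed, we may subtract the constant and write the product as a convolution with the Schwartz function $\hat\phi$. The first bound follows from the inequalities of Peetre and Young. For the second, put $[\xi]:=(1+|\xi|^2)^{1/2}$. The mean value theorem and Peetre's inequality give
$$\big|[\xi]^{2\theta}-[\xi']^{2\theta}\big|\le C\,|\xi-\xi'|\,[\xi-\xi']^{2\theta}\,[\xi]^\theta\,[\xi']^{\theta-1}.$$
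Insert $\xi=\delta\omega$ and $\xi'=\delta\omega'$, and use Young's inequality again.

Tested against a slowly varying function, $I_Du$ behaves like the extension of $u|_\Omega$ by zero.

**Lemma 4.1.** *For $\delta\le H\le1$, $u\in H^\theta$ and $p\in H^m$,*
$$\Big|\langle u-I_Du,p\rangle-\int_{\mathbb R^d\setminus\Omega}up\Big|\le C(\delta/H)^{1/4}\|u\|\,\|p\|_{m,H}.$$

*Proof.* Let $r=\sqrt{\delta H}$. Take a smooth $\chi$ that equals one on $\Omega$, vanishes outside $\Omega\cup\Gamma_r$, and has derivatives of order $j\le m$ bounded by $Cr^{-j}$. Then $\|\chi p\|_{m,r}\le C\|p\|_{m,H}$, and (4.1) gives
$$\langle u-I_Du,p\rangle=\langle u,p\rangle-\langle I_Du,\chi p\rangle.$$
By convexity, $(1+\delta^2|\omega|^2)^\theta-1\le(\delta/r)^2(1+r^2|\omega|^2)^\theta$. Replacing both inner products on the right by $L^2$ inner products thus causes an error of at most $C(\delta/H)\|u\|\|p\|_{m,H}$. Outside $\Gamma_r$, the resulting integrand $(u-\chi I_Du)p$ equals $1_{\mathbb R^d\setminus\Omega}\,up$. By (d), the contribution of $\Gamma_r$ to either integral is at most $C(r/H)^{1/2}\|u\|\|p\|_{1,H}$. ∎

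We write $\tau_av:=v(\cdot+a)$. For a band-limited function $u=P_Hu$ with $0<H\le1$, set
$$\beta:=\|u\|_{\partial\Omega},\qquad \mathcal R:=\big(H+(\delta/H)^{1/4}\big)H^{-1}\|u\|^2.$$
In what follows, $T$ denotes either of the two numbers
$$T=H^{-1/2}\|u\|\qquad\text{or, provided that }\delta\le H,\qquad T=(\beta^2+\mathcal R)^{1/2}.\tag{4.3}$$
The next lemma says that the extension gains half a derivative, and that the boundary values of $u$ measure the strength of its singularity. The proof combines Savaré's method with an identity of Rellich type.

**Lemma 4.2.** *Let $u=P_Hu$.*

(i) *For $|a|\le\delta$, we have $\|\tau_aI_Du-I_Du\|^2\le C|a|T^2$.*

(ii) *If $\delta\le H$ and $0<s\le\delta$, there are a vector $a$ of length $s$ and a function $g\in H^\theta$ vanishing on $\Omega\cap(\Omega+a)$ such that*
$$\|g\|^2\le Cs(\beta^2+\mathcal R),\qquad \langle I_\Omega u,g\rangle\ge s(c\beta^2-C\mathcal R).$$

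*Proof.* Fix $\phi_j\in C_c^\infty(B(p_j,2r_0))$, $1\le j\le J$, whose sum is one near $\partial\Omega$, and hence on $\Gamma_{\delta_*}$ for small $\delta_*$. Add the smooth function $\phi_0:=1_{\mathbb R^d\setminus\Omega}(1-\sum_{j\ge1}\phi_j)$ and put $\mathcal C_0:=\mathbb R^d$. Since $z:=u-I_Du$ vanishes on $D$, we have $z=\sum_{j=0}^J\phi_jz$.

Fix $j$ and $a\in\mathcal C_j$ with $|a|\le\delta$. Write $\phi=\phi_j$, $y=\phi z$, and $g_b=\tau_by-y$ for $b=\pm a$. Translations are isometries, so
$$-\langle y,g_b\rangle=\tfrac12\|g_a\|^2.$$
Moreover, $\|g_b\|_{\theta-1,\delta}\le(|a|/\delta)\|y\|$ and $\phi I_Du=\phi u-y$. Therefore (4.2) gives
$$\langle I_Du,\phi g_b\rangle=\langle\tau_{-b}(\phi u)-\phi u,\,y\rangle+\tfrac12\|g_a\|^2+O(|a|\,\|u\|^2).\tag{4.4}$$
By the cone property, $g_a$ vanishes on $D$, so the left side is zero for $b=a$. The derivatives of $\phi u$ of order $k$ have norm at most $CH^{-k}\|u\|$. It follows that $\|g_a\|^2\le C|a|H^{-1}\|u\|^2$.

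Now let $\delta\le H$ and put $p:=a\cdot\nabla(\phi u)$. By Taylor's formula, the first term on the right of (4.4) equals $\mp\langle p,y\rangle+O(|a|\mathcal R)$ for $b=\pm a$. Since $\|\phi p\|_{m,H}\le C(|a|/H)\|u\|$, we obtain from (4.2), Lemma 4.1 and the divergence theorem that
$$2\langle p,y\rangle=2\int_{\mathbb R^d\setminus\Omega}u\,\phi p+O(|a|\mathcal R)=Q+O(|a|\mathcal R),\qquad Q:=\int_{\partial\Omega}(\phi u)^2\,a\cdot n.$$
Using (4.4) first with $b=a$ and then with $b=-a$, we find
$$\|g_a\|^2=Q+O(|a|\mathcal R),\qquad \langle I_Du,\phi g_{-a}\rangle=Q+O(|a|\mathcal R).\tag{4.5}$$

In particular, $\|\tau_ay-y\|^2\le C|a|T^2$ for both choices of $T$. Every vector is a difference of two vectors in $\mathcal C_j$ of comparable length, and $a\mapsto\|\tau_ay-y\|$ is even and subadditive. The bound therefore extends to all $|a|\le\delta$. Summing over $j$ gives it for $z$. It also holds for $u$, since $\|\tau_au-u\|\le\min\{2,|a|/H\}\|u\|$. This proves (i).

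For (ii), take $D=\Omega$ and choose $j\ge1$ with $\|\phi_ju\|_{\partial\Omega}\ge\beta/J$. For $a=s\xi_j$, we have $Q\ge cs\beta^2$. By (4.5), the function $g=\phi g_{-a}$ has the required properties. ∎

Part (i) makes the extension nearly orthogonal to functions that are small in $L^2(D)$.

**Lemma 4.3.** *For $u=P_Hu$, $g\in H^\theta$ and $0<t\le\delta$,*
$$|\langle I_Du,g\rangle|\le C\big((t/\delta)^\theta\|u\|+t^{1/2}T\big)\big(\|g\|+(\delta/t)^\theta\|g\|_D\big).$$

*Proof.* By (4.1), we may replace $g$ on the left by $g'=E_D(g|_D)$. By (b), the number $(\delta/t)^\theta\|g'\|_{\theta,t}$ is bounded by a multiple of the last bracket. Let $d\mathfrak m:=(2\pi)^{-d}(1+\delta^2|\omega|^2)^\theta|\widehat{I_Du}|^2\,d\omega$. The Cauchy–Schwarz inequality gives
$$|\langle I_Du,g'\rangle|^2\le(\delta/t)^{2\theta}\|g'\|_{\theta,t}^2\int W\,d\mathfrak m,\qquad W(\omega):=\Big(\frac{t^2/\delta^2+t^2|\omega|^2}{1+t^2|\omega|^2}\Big)^\theta\le1.$$
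The total mass of $\mathfrak m$ is at most $\|u\|^2$. Averaging Lemma 4.2(i) over $|a|\le s$ shows that $\mathfrak m\{|\omega|>1/s\}\le CsT^2$ for $s\le\delta$. Split the integral at the radii $1/(2^jt)$, where $j\ge0$ and $2^jt\le\delta$. This yields
$$\int W\,d\mathfrak m\le C(t/\delta)^{2\theta}\|u\|^2+C\sum_{j\ge0}2^{-2j\theta}\,2^jt\,T^2,$$
and the series converges. ∎

## 5. Improved error bound for the multiscale interpolant

For the rest of the article, we assume that
$$\theta\le\sigma<\min\{\theta+\tfrac12,\ 2\theta-\tfrac d2\},\tag{5.1}$$
and $\varrho$ is given by (1.2). Let $X\subset\overline\Omega$ be finite with $h_{X,\Omega}\le h$, and let $\delta=\eta h\le\delta_*$. The function $g=I_\Omega u-I_Xu$ vanishes on $X$ and equals $u-I_Xu$ on $\Omega$. It satisfies $\|g\|^2=\langle I_\Omega u,g\rangle$ by (4.1). For band-limited $u$, Lemmata 2.1 and 4.3 with $t=h$ thus give
$$\|I_\Omega u-I_Xu\|\le C\big(\eta^{-\theta}\|u\|+h^{1/2}T\big).\tag{5.2}$$
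Summing over frequency bands extends this to general functions.

**Lemma 5.1.** *For $h\le H\le1$ and $u\in H^\sigma$,*
$$\|u-I_Xu\|_{\theta,h,\Omega}\le C\varrho(h/H,\eta)\,\|u\|_{\sigma,H}.$$

*Proof.* Let $\|u\|_{\sigma,H}=1$ and $\gamma=h/H$, and let $k$ be the largest integer with $2^k\gamma\le1$. Write $u=u_0+\dots+u_k+u'$, where $u_0=P_Hu$ and $u_j=(P_{2^{-j}H}-P_{2^{1-j}H})u$. Comparing Fourier weights shows that
$$\|u_j\|\le C2^{-j\sigma}\big(1+(2^j\gamma\eta)^\theta\big),\qquad \|u'\|\le C\eta^\theta\gamma^\sigma.$$
Apply (5.2) to each $u_j$, with $2^{-j}H$ in place of $H$ and the first choice in (4.3). For $u'$, use that $I_\Omega-I_X$ is an orthogonal projection. Since $(2^j\gamma)^\theta\le(2^j\gamma)^{1/2}$, we obtain
$$\|I_\Omega u-I_Xu\|\le C\eta^\theta\gamma^\sigma+C\sum_{j=0}^k2^{-j\sigma}\Big(\eta^{-\theta}+(2^j\gamma)^{1/2}+\eta^\theta(2^j\gamma)^{\theta+1/2}\Big).$$
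As $\frac12<\sigma<\theta+\frac12$, this is at most $C(\eta^{-\theta}+\gamma^{1/2}+\eta^\theta\gamma^\sigma)$. Lemma 2.1 supplies the remaining factor $\eta^{-\theta}$. ∎

Lemma 3.2 restores the $H^\sigma$-norm of the residual, so that this estimate can be iterated.

**Theorem 5.2.** *Assume (5.1). For every admissible hierarchy, every $f\in H^\sigma(\Omega)$ and every $L\ge1$,*
$$\|f-s_L\|_\Omega\le\big(C\varrho(\mu,\eta)\big)^L\,\|f\|_{H^\sigma(\Omega)}.$$

*Proof.* Put $h_0:=1$ and $\alpha_\ell:=\|e_\ell\|_{\sigma,h_\ell,\Omega}$. Since $h_\ell\le\mu h_{\ell-1}$, Lemma 3.2 gives
$$\alpha_\ell\le C\big(\|e_\ell\|_\Omega+\mu^\sigma\alpha_{\ell-1}\big).\tag{5.3}$$
Lemma 5.1 with $u=E_\Omega e_{\ell-1}$ and $H=h_{\ell-1}$ gives $\|e_\ell\|_\Omega\le C\varrho(\mu,\eta)\alpha_{\ell-1}$. Hence $\alpha_\ell\le C\varrho(\mu,\eta)\alpha_{\ell-1}$, and $\alpha_0\le2\|f\|_{H^\sigma(\Omega)}$. ∎

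If $\mu\le\eta^{-2\theta}$, then $\varrho\le3\eta^{-2\theta}$. In this range, the factor in Theorem 3.3 is therefore of the correct order for every admissible hierarchy.

## 6. Hierarchies with slow convergence at the boundary

It remains to show that the middle term of $\varrho$ is needed. We leave a thin strip along part of $\partial\Omega$ free of sites. This forces an error of relative size $\eta^{-\theta}$ in the strip, and a small shift of the sites moves the error onto the boundary. There it feeds the same mechanism on the next level. The factor $\mu^{1/2}$ reflects the shrinking width of the strip.

Fix a ball $B_0=B(x_0,r_1)$ and a function $\psi\in C_c^\infty(\Omega)$ equal to one on $B_0$. We take $\delta_*$ so small that $2\delta_*\le r_1$ and $\operatorname{supp}\psi\cap\Gamma_{\delta_*}=\emptyset$. A hole inside $B_0$ will serve to prescribe the fill-distance exactly.

**Lemma 6.1.** *There are $\varepsilon\in(0,1]$ and $c,C>0$, depending only on $\Omega$ and $\theta$, with the following property. Let $H\le1$, $\delta=\eta h\le\min\{H,\delta_*\}$, and let $u=P_Hu\ne0$ satisfy*
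$$\mathcal R+h^{-1}(\eta^{-2\theta}+\delta^2)\|u\|^2\le\varepsilon\beta^2.\tag{6.1}$$
*Then there is an erosion $D$ of depth $\kappa h$ such that*
$$\|u-I_Xu\|_{\partial\Omega}\ge c\,\eta^{-\theta}\beta,\qquad \|u-I_Xu\|_\Omega\le C\eta^{-\theta}h^{1/2}\beta$$
*for every finite $X\subset D$ with $h_{X,\Omega}\le h$ and $\sup_{x\in D}\operatorname{dist}(x,X\cup B_0)\le\varepsilon h$.*

*Proof.* No constant in this proof depends on $\varepsilon$. We use the second choice in (4.3) for $u$, so that $T\le2\beta$. The upper bound then follows from (5.2), (6.1) and Lemma 2.1.

*Step 1: the error in the strip.* Take $a$ and $g$ from Lemma 4.2(ii) with $s=\kappa h$. Set
$$D_1:=\{x:x-[0,1]a\subset\Omega\},\qquad G:=I_\Omega u-I_{D_1}u.$$
As $g$ vanishes on $D_1$, we have $\langle G,g\rangle=\langle I_\Omega u,g\rangle$. For small $\varepsilon$, this gives $\|G\|\ge ch^{1/2}\beta$. Also $\|G\|^2=\langle I_\Omega u,G\rangle$. Lemma 4.3 with $t=\vartheta h$, $0<\vartheta\le1$, and (6.1) now yield
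$$\|G\|^2\le C\vartheta^{1/2}\|G\|\big(\|G\|+(\eta/\vartheta)^\theta\|G\|_\Omega\big).$$
Fixing $\vartheta$ with $C\vartheta^{1/2}\le\frac12$, we conclude that
$$\|G\|_\Omega\ge c\,\eta^{-\theta}h^{1/2}\beta.$$

*Step 2: the shift.* The function $z:=u-I_{D_1}u$ equals $G$ on $\Omega$ and vanishes on $D_1$. Every point of $\Omega\setminus D_1$ has the form $p+ta$ with $p\in\partial\Omega$ and $t\in[0,1]$. The Jacobian of this parametrization is at most $|a|$, so the area formula gives
$$\|G\|_\Omega^2\le|a|\int_0^1\|\tau_{ta}z\|_{\partial\Omega}^2\,dt.$$
Hence some $b\in[0,1]a$ satisfies
$$\|\tau_bz\|_{\partial\Omega}\ge c\,\eta^{-\theta}\beta.\tag{6.2}$$
We define $D:=D_1-b$, which is again an erosion of depth $\kappa h$. By translation invariance, $\tau_bz=\tau_bu-I_D\tau_bu$.

*Step 3: passing from $D$ to $X$.* With $u':=u-\tau_bu$, we have on $\overline\Omega$
$$u-I_Xu=\tau_bz+g_1+g_2,\qquad g_1:=I_\Omega u'-I_Du',\qquad g_2:=I_Du-I_Xu.$$
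Since $X\subset D\subset\Omega$, we have $\|g_1\|\le\|I_\Omega u'-I_Xu'\|$. Apply (5.2) to $u'$ with the first choice in (4.3), and use $\|u'\|\le(h/H)\|u\|$. By (6.1),
$$\|g_1\|^2\le C\big(\eta^{-2\theta}+(h/H)^3\big)\|u\|^2\le C\varepsilon h\beta^2.$$

For $g_2$, we split
$$\|g_2\|^2=\langle I_Du,(1-\psi)g_2\rangle+\langle I_Du,\psi g_2\rangle.$$
The function $(1-\psi)g_2$ vanishes on $X\cup B_0$. By Lemmata 2.1 and 4.3 with $t=\varepsilon h$, the first term is at most $C(\varepsilon h)^{1/2}\beta\|g_2\|$. Since $\psi I_Du=\psi u$, two applications of (4.2) show that the second term equals $\langle u,\psi g_2\rangle+O(\delta\|u\|\|g_2\|)$. As $u$ is band-limited and $\delta\le H$, Lemma 2.1 gives
$$|\langle u,\psi g_2\rangle|\le C\|u\|\,\|g_2\|_\Omega\le C\eta^{-\theta}\|u\|\,\|g_2\|.$$
In view of (6.1), we arrive at $\|g_2\|\le C(\varepsilon h)^{1/2}\beta$.

Both $g_1$ and $g_2$ vanish on $X$. By (c), (d) and Lemma 2.1,
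$$\|g_1+g_2\|_{\partial\Omega}\le Ch^{-1/2}\eta^{-\theta}\|g_1+g_2\|\le C\varepsilon^{1/2}\eta^{-\theta}\beta.$$
For small $\varepsilon$, this is at most half of the right side of (6.2). ∎

We fix this $\varepsilon$ and put $\varepsilon_1:=\kappa\varepsilon/d$ and $c_{\rm qu}^*:=2/\varepsilon_1$. Suitable sets of sites are obtained as maximal packings.

**Lemma 6.2.** *Let $h\le\delta_*$, and let $D$ be an erosion of depth at most $\kappa h$. Let $Y\subset\Omega\setminus(\Gamma_h\cup B(x_0,2h))$ be a possibly empty set with mutual distances at least $\varepsilon_1h$. Then there is a set $X$ with*
$$Y\subset X\subset A:=D\setminus\big(\Gamma_{\varepsilon_1h}\cup B(x_0,h)\big)$$
*such that $h_{X,\Omega}=h\le c_{\rm qu}^*q_X$ and $\sup_{x\in D}\operatorname{dist}(x,X\cup B_0)\le\varepsilon h$.*

*Proof.* Add to $Y$ the $2d$ points at distance $h$ from $x_0$ in the coordinate directions. Extend the result to a maximal subset $X$ of $A$ with mutual distances at least $\varepsilon_1h$. Every point of $A$ is then within $\varepsilon_1h$ of $X$. By (a), every point of $D$ is within $\varepsilon h/2$ of $D\setminus\Gamma_{\varepsilon_1h}\subset A\cup B_0$. This proves the last assertion.

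Also by (a), every point of $\Omega\setminus B(x_0,h)$ is within $h/2$ of $\Omega\setminus(\Gamma_{\kappa h}\cup B(x_0,h))\subset A$, and thus within $h$ of $X$. Now let $r=|x-x_0|<h$. If $r\ge\varepsilon_1h$, then $\operatorname{dist}(x,X)\le h-r+\varepsilon_1h\le h$. Otherwise, the squared distance from $x$ to the nearest of the $2d$ added points is at most $h^2+r^2-2hr/\sqrt d\le h^2$. Finally, $\operatorname{dist}(x_0,X)=h$. ∎

If $\mu\le\varepsilon_1$, a set constructed for $h$ may serve as $Y$ for $\mu h$. Thus the lemma produces nested hierarchies.

**Theorem 6.3.** *Assume (5.1) and let $c_{\rm qu}=c_{\rm qu}^*$. There are constants $\Lambda\ge1$ and $c>0$ such that the following holds. Suppose that*
$$\lambda:=\mu^{1/2}\eta^{-\theta}\ge\Lambda\,(\mu^\sigma+\eta^{-2\theta}).\tag{6.3}$$
*Let $0<h_0\le\min\{\mu,\delta_*\}$, $p\in\partial\Omega$ and $f(x)=\exp(-|x-p|^2/h_0^2)$. Then there is a nested admissible hierarchy in $\Omega$ with $h_\ell=\mu^\ell h_0$ for which*
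$$\|f-s_L\|_\Omega\ge\big(c\,\mu^{1/2}\eta^{-\theta}\big)^L\|f\|_\Omega,\qquad L\ge1.$$

*Proof.* Since $\sigma<\theta+\frac12$, assumption (6.3) implies
$$\mu\le\mu\eta\le\Lambda^{-1/\theta},\qquad \eta^{-2\theta}/\mu\le\Lambda^{-2}.\tag{6.4}$$
Put $\alpha_\ell:=\|e_\ell\|_{\sigma,h_\ell,\Omega}$ and $\beta_\ell:=h_\ell^{1/2}\|e_\ell\|_{\partial\Omega}$. We choose the sets one after another so that
$$\alpha_\ell\le M\beta_\ell,\qquad \beta_\ell>0,\tag{6.5}$$
for a constant $M$. By scaling, $\alpha_0\le Ch_0^{d/2}$ and $\beta_0\ge ch_0^{d/2}$, so this holds for $\ell=0$ if $M$ is large.

The construction involves a further constant $R\ge1$. We fix $M$, then $R$, then $\Lambda$, so that
$$\epsilon:=M\big(R^{1/2-\sigma}+\Lambda^{-1}\big)$$
is as small as required. The constants $c,C$ below do not depend on $M$, $R$ or $\Lambda$.

Assume (6.5) for $\ell-1$. Let $h=h_\ell$, $\delta=\eta h$ and $H=h_{\ell-1}/R$. By (6.4), $\delta/H=R\mu\eta\le1$ for large $\Lambda$, and $\delta\le h_0$. Split
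$$E_\Omega e_{\ell-1}=u+v,\qquad u:=P_HE_\Omega e_{\ell-1}.$$
Then
$$\|u\|\le CM\beta_{\ell-1},\qquad \|v\|_{\sigma,H}\le CR^{-\sigma}M\beta_{\ell-1}.$$
By (c) and (d), $h_{\ell-1}^{1/2}\|v\|_{\partial\Omega}\le C\epsilon\beta_{\ell-1}$. For small $\epsilon$, the number $\beta=\|u\|_{\partial\Omega}$ therefore satisfies
$$\tfrac12\beta_{\ell-1}\le h_{\ell-1}^{1/2}\beta\le\tfrac32\beta_{\ell-1}.\tag{6.6}$$

We have $H\le\mu$, $\delta\le\mu$ and $H/h\le1/\mu$. Hence the left side of (6.1) is at most
$$CRM^2\beta^2\Big(\mu+(R\mu\eta)^{1/4}+\eta^{-2\theta}/\mu\Big).$$
By (6.4), both (6.1) and $\mu\le\varepsilon_1$ hold for large $\Lambda$. Take $D$ from Lemma 6.1, and take $X=X_\ell$ from Lemma 6.2 with $Y=X_{\ell-1}$, where $X_0:=\emptyset$.

The new residual is $e_\ell=(u-I_Xu)+(v-I_Xv)$. Lemma 5.1 and (6.3) give
$$\|v-I_Xv\|_{\theta,h,\Omega}\le C\varrho(R\mu,\eta)R^{-\sigma}M\beta_{\ell-1}\le C\epsilon\lambda\beta_{\ell-1}.$$
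By (6.6), $\eta^{-\theta}h^{1/2}\beta\sim\lambda\beta_{\ell-1}$. For small $\epsilon$, Lemma 6.1 and (d) thus yield
$$\beta_\ell\ge c\lambda\beta_{\ell-1},\qquad \|e_\ell\|_\Omega\le C\lambda\beta_{\ell-1}.\tag{6.7}$$
As in (5.3), Lemma 3.2 gives
$$\alpha_\ell\le C\big(\|e_\ell\|_\Omega+\epsilon\lambda\beta_{\ell-1}\big).\tag{6.8}$$
Together, (6.7) and (6.8) show that $\alpha_\ell\le C\beta_\ell$ with $C$ independent of $M$. Taking $M\ge C$ closes the induction.

Finally, $\beta_\ell\le C\alpha_\ell$ by (d). For small $\epsilon$, the first inequality in (6.7) and (6.8) therefore imply $\|e_\ell\|_\Omega\ge c\lambda\beta_{\ell-1}$. Hence $\|e_L\|_\Omega\ge(c\lambda)^L\beta_0$, and $\beta_0\ge c\|f\|_\Omega$. ∎

We can now put the three regimes together. For a given hierarchy, let
$$\mathcal E_L:=\sup\big\{\|f-s_L\|_\Omega:\ \|f\|_{H^\sigma(\Omega)}\le1\big\}.$$

**Theorem 6.4.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, assume (5.1), and let $c_{\rm qu}\ge c_{\rm qu}^*$. There are $c,C>0$ such that the following holds for all $0<\mu<1\le\eta$. Every admissible hierarchy satisfies*
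$$\limsup_{L\to\infty}\mathcal E_L^{1/L}\le C\big(\mu^\sigma+\mu^{1/2}\eta^{-\theta}+\eta^{-2\theta}\big).$$
*For every sufficiently small $h_1$, there is an admissible hierarchy in $\Omega$ with $h_{\ell+1}=\mu h_\ell$ and*
$$\liminf_{L\to\infty}\mathcal E_L^{1/L}\ge c\big(\mu^\sigma+\mu^{1/2}\eta^{-\theta}+\eta^{-2\theta}\big).$$
*It can be chosen nested if $\mu\le\varepsilon_1$.*

*Proof.* The upper bound is Theorem 5.2. Under (6.3), the lower bound follows from Theorem 6.3.

If (6.3) fails, then $\varrho\le(\Lambda+1)(\mu^\sigma+\eta^{-2\theta})$. Construct the sets $X_\ell$ by Lemma 6.2 with $D=\Omega$, taking $Y=X_{\ell-1}$ if $\mu\le\varepsilon_1$ and $Y=\emptyset$ otherwise. If $\mu^\sigma\le c_0^2\eta^{-2\theta}$, then $\varrho\le C\eta^{-2\theta}$, and Theorem 3.3 applies to $f=1$ for small $h_1$.

In the remaining case, $\varrho\le C\mu^\sigma$. Let $f=\chi((\cdot-x_0)/h_L)$ with a fixed nonzero $\chi\in C_c^\infty(B(0,1))$. This function vanishes on $X_1\cup\dots\cup X_L$, so $s_L=0$. By scaling, $\mathcal E_L\ge ch_L^\sigma$. ∎

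Since $\operatorname{cond}_2(\mathbf K_{\ell,\ell})\sim\eta^{2\theta}$, the theorem determines the conditioning that a prescribed order of convergence requires.

**Corollary 6.5.** *In the setting of Theorem 6.4, let $0<p<\sigma$. If $\sup_Lh_L^{-p}\mathcal E_L<\infty$ for every admissible hierarchy with $h_{\ell+1}=\mu h_\ell$, then*
$$\eta^{2\theta}\ge c\,\mu^{-\max\{p,\,2p-1\}}.$$
*Conversely, all these hierarchies have this property if $\mu^{\sigma-p}\le c$ and $\eta^{2\theta}\ge C\mu^{-\max\{p,\,2p-1\}}$.*

*Proof.* The property forces $c\varrho\le\mu^p$ by Theorem 6.4, and it follows from $C\varrho\le\mu^p$ by Theorem 5.2. Compare each of the three terms of $\varrho$ with $\mu^p$. ∎

By comparison, (1.1) requires $\eta^{2\theta}$ to be of order $\mu^{-2p}$ and gives no order above $\theta$.

## 7. Conclusion

For Matérn kernels, admissible hierarchies and the smoothness range (5.1), the worst-case reduction factor of multiscale interpolation has the order $\mu^\sigma+\mu^{1/2}\eta^{-\theta}+\eta^{-2\theta}$. For orders $1\le p<\theta$, this lowers the condition number demanded by the classical estimate by a factor of order $\mu$, and no larger saving is possible. The trade-off principle also persists in the multiscale setting. Under (3.4), a level cannot reduce the error by more than a constant times its condition number, regardless of how the coefficients are computed.

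Our constants are not explicit, so the results do not predict the orders observed for $\mu=1/2$ in [2]. We have not treated $d=1$, compactly supported kernels, or matching bounds beyond (5.1). The boundary term was established for interpolation on constructed hierarchies. Whether it occurs for every hierarchy, and whether it also limits best approximation, remains open.
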